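# A refined, self-tuning estimator of extreme quantiles in every maximum domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allouche, El Methni and Girard showed that two intermediate sequences can cancel the asymptotic bias of the Weissman estimator. Their cancellation is proved for heavy tails of the Hall–Welsh class, with one sequence fixed in advance, and the other domains of attraction were left open. We first extend their limit theorem to every extreme-value index $\gamma\in\mathbb R$, with second-order parameter $\rho<0$. We then construct an estimator whose threshold is selected by a stopping rule. Its studentised error is asymptotically standard Gaussian under the second-order condition with $\rho<0$ and the usual bounds on the extrapolation factor. Neither the Hall–Welsh class nor a third-order condition is needed. The same estimator handles $\rho=0$, including Gaussian, gamma and lognormal tails, under a penultimate condition and on a shorter extrapolation range. For $\gamma>-1/2$, no valid confidence interval is of smaller order at all distributions of the model. If also $\rho<0$, no estimator converges faster at all of them. All limits are pointwise in the distribution.

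**Key words:** extreme quantile, bias reduction, domain of attraction, threshold selection, asymptotic normality.

**Mathematics Subject Classification:** 60G70, 62G32, 62G20.

## 1 Introduction

Let $q(\alpha_n)$ be the quantile exceeded with probability $\alpha_n$. When $\alpha_n$ is of order $1/n$ or less, it is estimated by extrapolating from the $k$ largest of $n$ observations, as in the Weissman estimator [21]. The standard deviation is governed by $k^{-1/2}$ and the bias by $A(n/k)$. Here $|A(t)|=t^\rho\ell(t)$ comes from the second-order condition, with $\ell$ slowly varying.

Allouche, El Methni and Girard [1] take the order statistic at one level $k$ and the tail-index estimator at another level $k'$. Their main theorem gives the Gaussian limit when $\gamma>0$, $\rho<0$ and $\sqrt{k'}A(n/k')$ converges. In the Hall–Welsh class, where $\ell$ has a finite positive limit, a suitable ratio $k'/k$ centres this limit. The sequence $k$ remains deterministic, and the conditions on it involve the unknown $A$. They name the extension to an arbitrary domain of attraction as further work. Weibull tails have since been treated in [11].

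Other bias corrections carry similar restrictions. The one in [15] concerns the Hall–Welsh class. The one in [4] allows both signs of $\gamma$, but requires $\gamma<1/2$ and a third-order condition.

Data-driven thresholds are usually justified by consistent estimation of the optimal $k$ [6, 10, 12], again under restrictions on $\ell$. Without such consistency, selection can destroy asymptotic normality [9]. The adaptive tail-index procedures of [3, 5] pay logarithmic or iterated logarithmic factors. The honest intervals of [22] assume a pure power as second-order term and a known bound on the exponent of the remainder.

This work makes three contributions.

- Theorem 1 extends the two-sequence limit theorem, and the bias cancellation, to all $\gamma\in\mathbb R$ when $\rho<0$.
- Theorem 2, the main result, gives a centred Gaussian limit with every level chosen from the data. It holds for all $\gamma$, all $\rho<0$ and all $\ell$, with a level of the largest order for which $\sqrt k A(n/k)$ is bounded. Under additional conditions it also covers $\rho=0$. Corollary 2 is its Weissman version, under exactly the distributional assumption of [1, Theorem 1].
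- Theorem 3 shows that the resulting orders cannot be improved when $\gamma>-1/2$. Unlike the minimax bounds of [8, 18], it applies to procedures that are only required to work at each fixed distribution. It also shows that the optimal $k$ cannot be estimated consistently for all $\ell$.

The last point rules out a plug-in proof of Theorem 2. Instead, the sample is scanned from below and the estimator uses only spacings that the scan has not seen. Under third-order conditions, faster rates than ours are available [4], and we do not improve on those.

Section 2 presents the estimators and their limits, Section 3 treats optimality and Section 4 concludes. Proofs are collected in the Appendix.

## 2 A refined estimator for an arbitrary domain of attraction

### 2.1 Statistical framework

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d. sample from $F$. Put $V(s)=F^{\leftarrow}(1-e^{-s})$ and $T=\log(1/\alpha_n)$, so that $q(\alpha_n)=V(T)$. Let $h_\gamma(x)=\int_0^xe^{\gamma y}dy$ and $\phi_\rho(x)=\int_0^xh_\rho(y)dy$.

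The second-order condition for a general domain of attraction states that, as $s\to\infty$,

$$\frac{V(s+x)-V(s)}{a_s}=h_\gamma(x)+A(e^s)\left(\int_0^xe^{\gamma y}h_\rho(y)\,dy+o(1)\right),\tag{1}$$

where $a_s>0$ and $A\to0$ has constant sign. The convergence is locally uniform in $x$, and $|A(t)|=t^\rho\ell(t)$ [17, Section 2.3]. The heavy-tailed condition used in [1] is equivalent to

$$\log V(s+x)-\log V(s)=\gamma x+A(e^s)\big(h_\rho(x)+o(1)\big),\qquad\gamma>0,\ \rho<0.\tag{2}$$

To treat $\rho<0$ and $\rho=0$ together, we use a penultimate form of (1), in the spirit of [13]: locally uniformly in $x$,

$$\frac{V(s+x)-V(s)}{a_s}=h_{\gamma_s}(x)+B(s)\left(\int_0^xe^{\gamma y}\phi_\rho(y)\,dy+o(1)\right),\qquad\frac{B(s+x)}{B(s)}\to e^{\rho x},\tag{3}$$

where $\rho\le0$, $\gamma_s\to\gamma$, and $B\to0$ has constant sign. Since $h_\rho(y)=y+\rho\phi_\rho(y)$, condition (1) with $\rho<0$ implies (3), with $\gamma_s=\gamma+A(e^s)$ and $B(s)=\rho A(e^s)$. So (3) is an additional assumption only when $\rho=0$.

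Let $k_s=\lfloor ne^{-s}\rfloor$ and $\hat V(s)=X_{n-k_s,n}$. Define

$$D(s)=V(s+1)-V(s),\qquad g(s)=\log\frac{D(s+1)}{D(s)},\qquad b(s)=g(s+1)-g(s),$$

and define $\hat D,\hat g,\hat b$ from $\hat V$ in the same way. Thus $\hat g(s)$ is a Pickands estimator [19], and $\hat b(s)$ compares it at two levels.

We extrapolate from points $s$ of the grid $\mathcal S=T+\mathbb Z$. With $m=T-s$, the extrapolation factor is $e^m$, and

$$q(\alpha_n)=V(s)+D(s)\sum_{i=0}^{m-1}w_i,\qquad w_i=\frac{D(s+i)}{D(s)}=\exp\Big(ig(s)+\sum_{j=0}^{i-2}(i-1-j)\,b(s+j)\Big).\tag{4}$$

### 2.2 Asymptotic analysis

Let $k=k_s$, and let $\hat\gamma(k')$ estimate $\gamma$ at another level. In view of (4), the analogue of the estimator of [1] is

$$\tilde q(k,k')=\hat V(s)+\hat D(s)\sum_{i=0}^{m-1}e^{i\hat\gamma(k')}.$$

Write $h=h_\gamma(1)$ and

$$\mu_0=\frac{h_\rho(1)h_{\gamma+\rho}(1)}{h},\qquad G_m=\sum_{i=0}^{m-1}ie^{\gamma i},\qquad\pi_m=\frac1{G_m}\sum_{i=0}^{m-1}e^{\gamma i}\,\frac{1-e^{\rho i}}{1-e^\rho}.$$

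**Theorem 1.** *Assume (1) with $\gamma\in\mathbb R$ and $\rho<0$. Let $k'\le k$ be intermediate sequences such that $m\to\infty$ and $m/\sqrt{k'}\to0$. Suppose that $\lambda_n=\sqrt{k'}A(n/k')$ and $\nu_n=\sqrt{k'}\pi_mA(n/k)$ are bounded, and that one of the following holds.*

*(a) $\gamma\ge0$ and $\sqrt{k'}(\hat\gamma(k')-\gamma)-\mu\lambda_n\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

*(b) $\gamma<0$, $\hat\gamma(k')=\hat g(\log(n/k'))$ and $k'/k\to\theta$. In this case put $\mu=\mu_0$ and*
$$\sigma^2=(e-1)\Big(\frac{1+e^{2\gamma+1}}{h^2}+\gamma^2\theta\Big)+\frac{2\gamma}h(e\theta-1)_+.$$

*Then*

$$\frac{\sqrt{k'}}{D(s)G_m}\big(\tilde q(k,k')-q(\alpha_n)\big)-(\mu\lambda_n-\mu_0\nu_n)\xrightarrow{d}\mathcal N(0,\sigma^2).\tag{5}$$

When $\mu>0$, the two bias terms have opposite signs in every domain of attraction.

**Corollary 1.** *In Theorem 1, let $\mu>0$ and take $k'=k^\star:=\lfloor k(\mu_0\pi_m/\mu)^{-1/\rho}\rfloor$. The centring term in (5) is then*
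$$\mu\lambda_n\Big(1-\frac{\ell(n/k)}{\ell(n/k^\star)}\Big)+o(1).$$
*It tends to zero for every $\ell$ if $\gamma<0$, and in the Hall–Welsh class if $\gamma\ge0$.*

For $\gamma<0$, the ratio $k^\star/k$ has a limit in $(0,1)$, because $\pi_m\to(1-e^\gamma)/(1-e^{\gamma+\rho})$. For $\gamma\ge0$ it is of order $m^{1/\rho}$, as in [1].

**Remark.** The ratio of slowly varying functions cannot be omitted. It is present in [1, Equation (26)] but absent from [1, Theorem 1], whose limiting mean therefore needs a correction outside the Hall–Welsh class. For example, take $A(t)=t^{-1}\exp(\log t/\log\log t)$ in (2), with $\alpha_n=1/n$, $\sqrt{k'}A(n/k')\to1$ and $k=\lfloor k'\log k'\rfloor$. The ratio tends to $1/e$, so the mean is $\mu-1/e$ rather than $\mu-1$. The corollaries of [1] assume the Hall–Welsh class and are not affected by this point.

### 2.3 Selection of the intermediate sequence

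We now remove the restriction on $\ell$ and choose the level from the data. Under (3), let $k^\circ$ be an intermediate sequence such that

$$\sqrt{k^\circ}\,|B(s^\circ)|\to1,\qquad s^\circ=\log(n/k^\circ).$$

It exists and is unique up to asymptotic equivalence, since $t/B(\log t)^2$ is regularly varying with index $1-2\rho>0$. When $\rho<0$, it has the order that balances bias and variance.

Fix any constant $\tau>0$ and set

$$\hat s=3+\min\big\{s\in\mathcal S:\ s\ge\log\log n,\ \sqrt{k_s}\,|\hat b(s)|\le\tau\big\},\qquad\hat k=k_{\hat s},\qquad\hat\rho=-\frac{\log\hat k}{2\hat s}.\tag{6}$$

Levels at which $\hat b$ is undefined are skipped. Any quantity below that is undefined may be set arbitrarily, since this happens with vanishing probability.

Rule (6) is close to the diagnostic of Guillou and Hall [16], and the formula for $\hat\rho$ comes from [6]. Independence between levels is also exploited for threshold selection in [20]. The shift by 3 matters here: it makes $\hat s$ a stopping time for the order statistics read in increasing order.

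**Lemma 1.** *Under (3), $\log(\hat k/k^\circ)=O_P(1)$ and $\hat\rho\xrightarrow{\mathbb P}\rho$.*

Let $\psi_i(\rho)=\sum_{j=0}^{i-2}(i-1-j)e^{\rho j}$. Replacing $b(s+j)$ by $\hat b(s)e^{\hat\rho j}$ in (4) gives the estimator

$$\hat q=\hat V+\hat D\sum_{i=0}^{T-\hat s-1}\hat w_i,\qquad\hat w_i=\exp\big(i\hat g+\psi_i(\hat\rho)\,\hat b\big),\tag{7}$$

where $\hat V,\hat D,\hat g,\hat b$ are evaluated at $\hat s$. Over the same range of $i$, put $\hat S_0=\sum\hat w_i$, $\hat S_1=\sum i\hat w_i$ and $\hat S_2=\sum\psi_i(\hat\rho)\hat w_i$. The standard error is given by

$$\hat\sigma^2=\frac{(e-1)\hat D^2}{h_{\hat g}(1)^2\,\hat k}\Big\{\big(e^{\hat g}\hat S_0-\hat S_1+\hat S_2\big)^2+e\big(e^{\hat g}\hat S_1-(1+e^{\hat g})\hat S_2\big)^2+e^{2+2\hat g}\hat S_2^2\Big\}.\tag{8}$$

Let $p=1$ if $\rho<0$ and $p=2$ if $\rho=0$. With $L_n=T-s^\circ=\log(k^\circ/(n\alpha_n))$, the extrapolation conditions are

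$$L_n\to\infty,\qquad L_n^p/\sqrt{k^\circ}\to0,\tag{9}$$

and, only when $\rho=0$,

$$L_n\log k^\circ=o(\log n),\qquad\sup_{0\le x\le L_n}\Big|\frac{B(s^\circ+x)}{B(s^\circ)}-1\Big|\to0.\tag{10}$$

The rate of convergence will be

$$r_n=\frac1{\sqrt{k^\circ}}\int_{s^\circ}^T(s-s^\circ)^p\,dV(s).$$

**Theorem 2.** *Let $\gamma\in\mathbb R$ and assume (9). Suppose that either (1) holds with $\rho<0$, or (3) and (10) hold with $\rho=0$. Then, for every $\tau>0$,*

$$\frac{\hat q-q(\alpha_n)}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\log\frac{\hat\sigma}{r_n}=O_P(1).$$

*If $\gamma>-1/2$, then also $\lim_{\tau\to\infty}\limsup_{n\to\infty}\mathbb P(\hat\sigma>\delta r_n)=0$ for every $\delta>0$.*

The usual Gaussian interval centred at $\hat q$ thus has exact asymptotic coverage. Computing it requires no knowledge of $\gamma$, $\rho$ or $A$.

Suppose $\rho<0$. Then $k^\circ=n^{-2\rho/(1-2\rho)+o(1)}$, so (9) holds whenever $n\alpha_n=O(1)$ and $\log(1/\alpha_n)=n^{o(1)}$. For $\gamma>0$ one has $r_n\asymp q(\alpha_n)L_n/\sqrt{k^\circ}$, which is the normalisation of [1, Theorem 1] at the largest admissible order of $k'$. For $\gamma<0$, the choice $\alpha_n=\exp(-\log^2n)$ gives an interval for the endpoint, which then differs from $q(\alpha_n)$ by $o(r_n)$.

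The same stopping rule can be used with the Hill estimator

$$\mathrm H(k)=\frac1k\sum_{i=1}^k\log\frac{X_{n-i+1,n}}{X_{n-k,n}}.$$

Apply (6) to the logarithms of the upper order statistics, and define $k^\circ$ from $\log V$. Fix $u>1$ and let $\hat k'=\lfloor\hat k/u\rfloor$ and $\hat d=\hat k/(n\alpha_n)$. Combining the two levels by the generalised jackknife [14] gives

$$\hat q^{\mathrm W}=X_{n-\hat k,n}\,\hat d^{\,\tilde\gamma},\qquad\tilde\gamma=\frac{\mathrm H(\hat k')-u^{\hat\rho}\,\mathrm H(\hat k)}{1-u^{\hat\rho}}.$$

**Corollary 2.** *Assume (2) and $k^\circ/(n\alpha_n)\to\infty$. Then $\log\big(\sqrt{\hat k'}\,|A(n/\hat k')|\big)=O_P(1)$ and*

$$\frac{\sqrt{\hat k'}}{\log\hat d}\,\log\frac{\hat q^{\mathrm W}}{q(\alpha_n)}\xrightarrow{d}\mathcal N\Big(0,\ \gamma^2\,\frac{1-2u^{\rho-1}+u^{2\rho-1}}{(1-u^\rho)^2}\Big).$$

The variance tends to the Hill variance $\gamma^2$ as $u\to\infty$. Compared with [1, Corollary 3], the Hall–Welsh class, the deterministic sequence and the external estimator of $\rho$ have all been removed. If $L_n/\sqrt{k^\circ}\to0$, the logarithm of the ratio can be replaced by the relative error.

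### 2.4 Examples

Corollary 2 covers every distribution satisfying (2), hence all seven families considered in [1].

For Theorem 2, let $\kappa=V''/V'$, so that

$$\frac{V(s+x)-V(s)}{V'(s)}=\int_0^x\exp\Big(\int_0^y\kappa(s+v)\,dv\Big)dy.\tag{11}$$

Expanding the exponential shows that (1) holds when $A(e^s)=\kappa(s)-\gamma$ is regularly varying in $e^s$, of constant sign and tends to zero. Likewise, (3) holds with $\gamma_s=\kappa(s)$ when $\kappa\to\gamma$ and $B=\kappa'$ has the properties required there. The logistic distribution, for instance, has $\kappa(s)=-1/(e^s-1)$, so $\gamma=0$ and $\rho=-1$.

Table 1 lists examples with $\rho=0$. With $R=(1-F)/F'$, one has $\kappa=R'(V)$ and $\kappa'=(RR'')(V)$, and passing from $X$ to $e^{cX}$ adds $cR(V)$ to $\kappa$. The entries follow by differentiating $R(x)=\int_0^\infty e^{-xy-y^2/2}dy$ in the Gaussian case and $R(x)=\int_0^\infty(1+y/x)^{\theta-1}e^{-y}dy$ in the gamma case.

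| Distribution ($\theta\ne1$) | $B(s)\sim$ | Order of $k^\circ$ | Largest order of $k$ with $\sqrt kA(n/k)=O(1)$ |
|---|---|---|---|
| Gaussian | $1/(2s^2)$ | $(\log n)^4$ | $(\log n)^2$ |
| Weibull, $V(s)=s^\theta$ | $(1-\theta)/s^2$ | $(\log n)^4$ | $(\log n)^2$ |
| Gamma, shape $\theta$ | $2(\theta-1)/s^3$ | $(\log n)^6$ | $(\log n)^4$ |
| Standard lognormal | $-(2s)^{-3/2}$ | $(\log n)^3$ | $\log n$ |
| Log-gamma, shape $\theta$, index $\gamma$ | $\gamma(1-\theta)/s^2$ | $(\log n)^4$ | $(\log n)^2$ |

Table 1: Examples with $\rho=0$. In each, (9) and (10) hold if $n\alpha_n=O(1)$ and $|\log(n\alpha_n)|=O(\sqrt{\log n})$.

In these examples the limit is centred although $\sqrt{\hat k}\,|A(n/\hat k)|$ tends to infinity in probability.

## 3 Optimality

By the last assertion of Theorem 2, the constant in front of $r_n$ can be made arbitrarily small. We now show that it cannot be made zero.

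Fix an open interval $I\subset(-1/2,\infty)$. Let $B_\rho(s)=e^{\rho s}$ for $\rho<0$ and $B_0(s)=s^{-2}$. Let $\mathcal H_\rho$ be the set of distributions satisfying (3) with $\gamma\in I$ and $B$ asymptotically proportional to $B_\rho$. For $\rho<0$ this is a class of Hall–Welsh type. Conditions (9) and (10) are the same for all members of $\mathcal H_\rho$.

**Theorem 3.** *In (i) and (ii), let $(\alpha_n)$ satisfy (9) on $\mathcal H_\rho$, and also (10) if $\rho=0$.*

*(i) Let $\rho<0$. No estimator of $q(\alpha_n)$ has error $o_P(r_n)$ at every $F\in\mathcal H_\rho$. More precisely, suppose the error is $o_P(r_n)$ whenever $\kappa(s)=\gamma+e^{\rho s}$ for large $s$, with $\gamma\in I$. Then it is not $O_P(r_n)$ at some $F\in\mathcal H_\rho$.*

*(ii) Let $\rho\le0$ and $\delta<1/2$. No confidence interval for $q(\alpha_n)$ has both asymptotic coverage at least $1-\delta$ and length $o_P(r_n)$ at every $F\in\mathcal H_\rho$.*

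*(iii) Fix $\gamma>-1/2$ and $\rho<0$. No statistic $\check k$ satisfies $\check k/k^\circ\xrightarrow{\mathbb P}1$ at every $F$ for which (1) holds with these parameters.*

The perturbation used for (i) is that of Hall and Welsh [18]. Assembling one bad distribution from perturbations at many sample sizes is a classical device; see for instance [2].

## 4 Conclusion

The two-sequence bias cancellation works in all three domains of attraction, with a constant ratio of levels when $\gamma<0$. When $\rho<0$, a stopping rule yields centred Gaussian inference under the second-order condition alone, although the optimal threshold cannot be estimated consistently in that generality.

Optimality is not claimed for $\gamma\le-1/2$, and coverage is not claimed to be uniform in $F$. The estimators have not been studied by simulation, and the choice of $\tau$ in finite samples remains to be examined.

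## Appendix: proofs

We may take $X_i=V(E_i)$ with $E_i$ independent standard exponential variables. By Rényi's representation, $E_{n-k,n}=\sum_{i=k+1}^n\xi_i/i$, where the $\xi_i$ are again independent and standard exponential. Put

$$\varepsilon(s)=E_{n-k_s,n}-s,\qquad\zeta(s)=\varepsilon(s+1)-\varepsilon(s),\qquad\eta(s)=\max_{0\le j\le3}|\varepsilon(s+j)|.$$

Then $\hat V(s)=V(s+\varepsilon(s))$, and $\mathbb E\,\eta(s)^2\le C/k_s$ when $k_{s+3}\ge1$. The variable $\zeta(s)$ depends only on the $\xi_i$ with $k_{s+1}<i\le k_s$. By Lyapunov's theorem, $\sqrt{k_s}\,\zeta(s)\xrightarrow{d}\mathcal N(0,e-1)$ when $k_s\to\infty$.

We write $\varepsilon_j=\varepsilon(s+j)$ and $\zeta_j=\zeta(s+j)$. Let $s_*$ be the largest point of $\mathcal S$ not exceeding $s^\circ$.

**Lemma 2.** *Assume (3).*

*(i) $g(s)\to\gamma$ and $b(s)\sim cB(s)$, where $c=h_\rho(1)^2h_{\gamma+\rho}(1)/h>0$. Under (1) with $\rho<0$, moreover, $g(s)-\gamma\sim\mu_0A(e^s)$.*

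*(ii) As $s\to\infty$ and $\eta(s)\to0$, the following hold at the point $s$, with remainders that are deterministically $o(\eta(s)+|B(s)|)$:*

$$\frac{\hat V-V}{D}\approx\frac{\varepsilon_0}h,\qquad\log\frac{\hat D}D\approx\frac{(e^\gamma-1)\varepsilon_0+e^\gamma\zeta_0}h,$$

$$\hat g-g\approx\frac{e^\gamma\zeta_1-\zeta_0}h,\qquad\hat b-b\approx\frac{e^\gamma\zeta_2-(1+e^\gamma)\zeta_1+\zeta_0}h.$$

**Proof.** (i) For $j=0,1,2$, condition (3) gives

$$\log D(s+j)=\log\big(a_sh_{\gamma_s}(1)\big)+j\gamma_s+\frac{B(s)}h\int_0^1e^{\gamma y}\phi_\rho(j+y)\,dy+o(B(s)).$$

The second difference of $\phi_\rho$ at $y$ equals $h_\rho(1)^2e^{\rho y}$. Taking differences in $j$ proves the first two claims. If $\rho<0$, dominated convergence gives

$$g(s)-\gamma=-\sum_{j\ge0}b(s+j)\sim-\frac{c\rho A(e^s)}{1-e^\rho}=\mu_0A(e^s).$$

(ii) Apply (3) at $x=j$ and at $x=j+\varepsilon_j$. This gives

$$\hat V(s+j)-V(s+j)=a_s\big\{e^{\gamma j}\varepsilon_j+o(\eta+|B|)\big\},\qquad0\le j\le3.$$

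Since $D(s+j)\sim a_she^{\gamma j}$, it follows that $\log(\hat D/D)(s+j)\approx(e^\gamma\varepsilon_{j+1}-\varepsilon_j)/h$. Take differences in $j$. ■

**Proof of Theorem 1.** Write $A=A(e^s)\sim A(n/k)$. We have $\log w_i=\sum_{j<i}g(s+j)$. Lemma 2(i) and dominated convergence give, uniformly in $i$,

$$\log w_i=\gamma i+\mu_0A\,\frac{1-e^{\rho i}}{1-e^\rho}\,(1+o(1)).$$

In case (b), with $s'=\log(n/k')$, Lemma 2 gives

$$\hat\gamma-\gamma=\mu_0A(n/k')+\frac{e^\gamma\zeta(s'+1)-\zeta(s')}h+o_P(1/\sqrt{k'}).\tag{12}$$

In both cases, therefore, $\hat\gamma-\gamma=O_P(1/\sqrt{k'})=o_P(1/m)$. Linearising $e^{i\hat\gamma}$ and $w_i$ around $e^{\gamma i}$ yields

$$\sum_{i<m}(e^{i\hat\gamma}-w_i)=G_m\big\{\hat\gamma-\gamma-\mu_0\pi_mA+o_P(1/\sqrt{k'})\big\}.$$

Put $G'_m=\sum_{i<m}e^{\gamma i}$. By Lemma 2(ii),

$$\frac1D\Big(\hat V-V+(\hat D-D)\sum_{i<m}e^{i\hat\gamma}\Big)=\frac{e^{\gamma m}\varepsilon_0+e^\gamma G'_m\zeta_0}h+o_P\big(G'_m(k^{-1/2}+|A|)\big).$$

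The remainder is $o_P(G_m/\sqrt{k'})$, because $G'_m\asymp\pi_mG_m$, $\pi_m\le1$ and $\nu_n$ is bounded. Moreover, $e^{\gamma m}=o(G_m)$ and $e^\gamma G'_m/(hG_m)\to\max(-\gamma,0)$. By (4),

$$\frac{\tilde q-q(\alpha_n)}{DG_m}=\hat\gamma-\gamma-\mu_0\pi_mA+\max(-\gamma,0)\,\zeta(s)+o_P(1/\sqrt{k'}).$$

This settles case (a). In case (b), $\sqrt{k'}\,(\zeta(s),\zeta(s'),\zeta(s'+1))$ converges to the increments of a standard Brownian motion over $[\theta,e\theta]$, $[1,e]$ and $[e,e^2]$. Together with (12), this gives the stated variance. ■

**Proof of Corollary 1.** By definition, $\mu_0\pi_m\sim\mu(k/k^\star)^\rho$. Hence $\mu_0\nu_n\sim\mu\lambda_n\,\ell(n/k)/\ell(n/k^\star)$. If $\gamma<0$, then $k^\star/k$ has a positive limit, so the ratio of slowly varying functions tends to 1. It also does so when $\ell$ has a finite positive limit. ■

**Proof of Lemma 1.** From $\log|B(s)|=(\rho+o(1))s$ we get $\log k^\circ=(-2\rho+o(1))s^\circ$ and $s^\circ\sim\log n/(1-2\rho)$. Both claims thus follow from $\hat s-s_*=O_P(1)$.

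Let $z(s)=\sqrt{ne^{-s}}\,|B(s)|$. For large $n$ we have $1/2\le z(s_*)\le C$, and $z(s+1)\le e^{-1/4}z(s)$ for all $s\ge\log\log n$.

*The scan does not stop early.* By Lemma 2, there is $\delta_0>0$ such that, for large $s$, the inequality $\eta(s)\le\delta_0|B(s)|$ implies $|\hat b(s)|\ge c|B(s)|/2$. Let $J$ be large and consider a scanned level $s=s_*-j$ with $j\ge J$. There $z(s)\ge e^{j/4}/2$, so the criterion in (6) can only be met if $\eta(s)>\delta_0|B(s)|$. By Markov's inequality, this has probability at most $C/z(s)^2\le C'e^{-j/2}$. The sum over $j\ge J$ is $O(e^{-J/2})$, uniformly for large $n$.

*The scan does not stop late.* Fix $J$ and consider $s=s_*+3j$ for $1\le j\le J$. Lemma 2 gives

$$\sqrt{k_s}\,\hat b(s)=\sqrt{k_s}\,b(s)+Y_{n,j}+o_P(1).$$

The $Y_{n,j}$ depend on disjoint sets of $\xi_i$ and converge to one nondegenerate Gaussian law. The terms $\sqrt{k_s}\,b(s)$ are bounded by a constant independent of $J$. Hence the probability that the criterion fails at all $J$ levels has upper limit at most $\varpi^J$, for some $\varpi<1$ independent of $J$. Let $J\to\infty$. ■

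**Lemma 3.** *Assume (3) and let $Z_n(s)$, $s\in\mathcal S$, be random variables. Suppose that, for each fixed $j\in\mathbb Z$, $Z_n(s_*+j)=N_{n,j}+o_P(1)$, where $N_{n,j}$ depends only on the $\xi_i$ with $i\le k_{s_*+j}$ and $N_{n,j}\xrightarrow{d}\mathcal N(0,1)$. Then $Z_n(\hat s)\xrightarrow{d}\mathcal N(0,1)$.*

**Proof.** By (6), the event $\{\hat s=s\}$ is determined by the $\hat V(t)$ with $t\le s$, hence by the $\xi_i$ with $i>k_s$. So $\{\hat s=s_*+j\}$ is independent of $N_{n,j}$. With $\Phi$ the standard Gaussian distribution function,

$$\mathbb P\big(\hat s=s_*+j,\ Z_n(\hat s)\le x\big)=\mathbb P(\hat s=s_*+j)\,\Phi(x)+o(1).$$

Sum over $|j|\le J$, let $n\to\infty$, and then let $J\to\infty$ using Lemma 1. ■

**Proof of Theorem 2.** Fix $j\in\mathbb Z$ and put $s=s_*+j$, $k=k_s$ and $m=T-s=L_n+O(1)$. In the first three steps, (7) and (8) are evaluated at $s$ instead of $\hat s$, with the same $\hat\rho$. Note that $b(s)=O(k^{-1/2})$, and that the remainders in Lemma 2(ii) are $o_P(k^{-1/2})$.

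*Step 1: the bias.* Write $\psi_i=\psi_i(\rho)$. Then $\psi_0=\psi_1=0$ and $\psi_i\asymp i^p$ for $i\ge2$. Uniformly in $1\le i<m$,

$$\psi_i(\hat\rho)=\psi_i+o_P(i^p),\qquad\sum_{l=0}^{i-2}(i-1-l)\,b(s+l)=b(s)\big(\psi_i+o(i^p)\big).$$

For $\rho<0$, this holds because $\sum_l|e^{\hat\rho l}-e^{\rho l}|\xrightarrow{\mathbb P}0$ and $\sum_l|b(s+l)/b(s)-e^{\rho l}|\to0$, by dominated convergence. For $\rho=0$, it follows from (10), since $m\hat\rho=O_P(L_n\log k^\circ/\log n)=o_P(1)$.

Comparing (4) with (7), we obtain uniformly in $i<m$

$$\log\frac{\hat w_i}{w_i}=i(\hat g-g)+\psi_i(\hat b-b)+o_P\Big(\frac{i^p}{\sqrt k}\Big)=O_P\Big(\frac{i^p}{\sqrt k}\Big).\tag{13}$$

By (9), the right-hand side is uniformly $o_P(1)$.

*Step 2: linearisation.* With sums over $0\le i<m$, put

$$S_0=\sum w_i,\qquad S_1=\sum iw_i,\qquad S_2=\sum\psi_iw_i,\qquad S=\sum(1+i)^pw_i.$$

Then $S\asymp S_0+S_1+S_2$. By (4) and (13),

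$$\frac{\hat q-q(\alpha_n)}D=\frac{\hat V-V}D+S_0\log\frac{\hat D}D+S_1(\hat g-g)+S_2(\hat b-b)+o_P\Big(\frac S{\sqrt k}\Big).$$

Insert Lemma 2(ii). The coefficient of $\varepsilon_0/h$ is

$$1+(e^\gamma-1)S_0=w_m+\sum_{i<m}(e^\gamma w_i-w_{i+1}).$$

This is $o(S)$, because $w_{i+1}/w_i\to e^\gamma$ uniformly in $i$ and $w_{m-1}\le S/m$. So $\varepsilon_0$, the only variable here that depends on the lower order statistics, drops out:

$$\hat q-q(\alpha_n)=\frac Dh(c_0\zeta_0+c_1\zeta_1+c_2\zeta_2)+o_P\Big(\frac{DS}{\sqrt k}\Big),\tag{14}$$

where $c_0=e^\gamma S_0-S_1+S_2$, $c_1=e^\gamma S_1-(1+e^\gamma)S_2$ and $c_2=e^\gamma S_2$.

*Step 3: studentisation.* Let

$$\sigma(s)^2=\frac{(e-1)D^2}{h^2k}\,(c_0^2+ec_1^2+e^2c_2^2),\qquad\Sigma(s)=DS=\sum_{i<T-s}(1+i)^pD(s+i).$$

The map from $(S_0,S_1,S_2)$ to $(c_0,c_1,c_2)$ is triangular with diagonal entries $e^\gamma$. Hence $\sigma(s)\asymp\Sigma(s)/\sqrt k$, with constants depending only on $\gamma$ and $\rho$.

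The variables $\sqrt k\,\zeta_l$, $l=0,1,2$, are independent with limits $\mathcal N(0,(e-1)e^l)$. The main term of (14), divided by $\sigma(s)$, therefore converges to $\mathcal N(0,1)$. Indeed, it does so along every subsequence on which the direction of $(c_0,c_1,c_2)$ converges.

By Step 1, $\hat S_l=S_l+o_P(S)$. Also $\hat g\to\gamma$ and $\hat D/D\to1$ in probability. Thus $\hat\sigma/\sigma(s)\xrightarrow{\mathbb P}1$, and Lemma 3 gives the Gaussian limit at $\hat s$.

*Step 4: the rate.* Since $D(t+1)/D(t)\to e^\gamma$, we have for each fixed $j$

$$\Sigma(s_*+j)\asymp\Sigma(s_*)\asymp\int_{s^\circ}^T(t-s^\circ)^p\,dV(t).$$

So $\sigma(s_*+j)\asymp r_n$, and Lemma 1 gives $\log(\hat\sigma/r_n)=O_P(1)$.

Now let $\gamma>-1/2$ and choose $\max(0,-\gamma)<\vartheta<1/2$. For fixed $j\ge0$ and large $n$,

$$\Sigma(s_*-j)\le(1+j)^p\Big(\Sigma(s_*)+\sum_{l=1}^jD(s_*-l)\Big)\le(1+j)^3e^{\vartheta j}\,\Sigma(s_*).$$

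Thus $\sigma(s_*-j)\le C(1+j)^3e^{(\vartheta-1/2)j}r_n$, with $C$ independent of $j$. Choose $J$ so that this bound is below $\delta r_n/2$ for all $j\ge J$. By Lemma 1 and Step 3, with $t=s_*-J-3$,

$$\limsup_n\mathbb P(\hat\sigma>\delta r_n)\le\limsup_n\mathbb P(\hat s>s_*-J)\le\limsup_n\mathbb P\big(\sqrt{k_t}\,|\hat b(t)|>\tau\big).$$

By Lemma 2, $\sqrt{k_t}\,\hat b(t)$ is tight. The right-hand side therefore tends to 0 as $\tau\to\infty$. ■

**Proof of Corollary 2.** The right-hand side of (2) equals $(\gamma+A)x+\rho A\phi_\rho(x)+o(A)$. So $\log V$ satisfies (1) with index 0, parameter $\rho$ and auxiliary function $\rho A/\gamma$. Lemma 1 applies and gives the first claim.

Fix $j$ and let $k=k_{s_*+j}$, $k'=\lfloor k/u\rfloor$ and $d=k/(n\alpha_n)$. Under (2), for any intermediate sequence,

$$\mathrm H(k)=\gamma+\gamma M_k+\frac{A(n/k)}{1-\rho}\,(1+o_P(1)),\qquad M_k=\frac1k\sum_{i\le k}(\xi_i-1);$$

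see the proof of [17, Theorem 3.2.5]. Here $A(n/k')\sim u^\rho A(n/k)=O(k^{-1/2})$ and $\hat\rho$ is consistent. At these levels, therefore,

$$\tilde\gamma-\gamma=\gamma\,\frac{M_{k'}-u^\rho M_k}{1-u^\rho}+o_P(k^{-1/2}).$$

Summing (2) over unit steps shows that $\log V(s)-\gamma s$ equals a constant plus $O(A(e^s))$. Hence

$$\log X_{n-k,n}+\gamma\log d-\log q(\alpha_n)=O_P(k^{-1/2}),$$

which is negligible because $\log d\to\infty$. Finally, $\mathrm{Var}\,M_k=\mathrm{Cov}(M_k,M_{k'})=1/k$ and $\mathrm{Var}\,M_{k'}=1/k'$. The central limit theorem and Lemma 3 complete the proof. ■

For the lower bounds, associate with a bounded measurable function $\kappa$ on $[0,\infty)$ the distribution given by $V(s)=\int_0^s\exp(\int_0^y\kappa)\,dy$. Let $P_\kappa^n$ denote the law of the sample.

**Lemma 4.** *Let $\kappa(s)\to\gamma>-1/2$, let $t_n\to\infty$ with $k=ne^{-t_n}\to\infty$, and fix $\beta>0$. Suppose that $\tilde\kappa_n=\kappa$ on $[0,t_n]$ and that*
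$$|\tilde\kappa_n-\kappa|(t_n+x)\le\beta(1+x)/\sqrt k,\qquad x\ge0.$$
*Then $P_\kappa^n(\Omega_n)\to0$ implies $P^n_{\tilde\kappa_n}(\Omega_n)\to0$. Moreover, $\limsup_n\|P^n_{\tilde\kappa_n}-P^n_\kappa\|_{TV}\le C\beta$, where $C$ depends only on $\kappa$.*

**Proof.** Choose $\max(0,-\gamma)<\vartheta<1/2$ and $\delta_1>0$ with $(1+\delta_1)\vartheta<1/2$. Put $x_n=(1+\delta_1)\log k$ and

$$e_n(x)=\beta(1+x)^3e^{\vartheta x}/\sqrt k.$$

Then $e_n\to0$ uniformly on $[0,x_n]$.

Let $\tilde V$ correspond to $\tilde\kappa_n$, and let $s=t_n+x$ with $0\le x\le x_n$. We have $|\log(\tilde V'/V')(s)|\le\beta(1+x)^2/\sqrt k$. For large $n$, we also have $V'(t_n+y)\le e^{\vartheta x}V'(s)$ for $0\le y\le x$. Integration gives

$$|\tilde V(s)-V(s)|\le2e_n(x)V'(s).$$

Since $\log V'$ is Lipschitz, $\chi=V^{-1}\circ\tilde V$ is well defined on $[0,t_n+x_n]$. It is the identity on $[0,t_n]$, and it satisfies $|\chi(s)-s|\le3e_n(x)$ and $|\chi'(s)-1|\le Ce_n(x)$. Extend $\chi$ with slope 1.

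Let $Q_n$ be the law of $(V(\chi(E_i)))_{i\le n}$. This sample equals $(\tilde V(E_i))_{i\le n}$ unless some $E_i$ exceeds $t_n+x_n$. Hence $\|Q_n-P^n_{\tilde\kappa_n}\|_{TV}\le k^{-\delta_1}\to0$.

Integration by parts gives $\mathbb E\chi(E_1)=\mathbb E\chi'(E_1)$. The Kullback–Leibler divergence therefore satisfies

$$\mathrm{KL}(Q_n,P^n_\kappa)=n\,\mathbb E\big[\chi(E_1)-E_1-\log\chi'(E_1)\big]\le n\,\mathbb E\big(\chi'(E_1)-1\big)^2\le Ck\int_0^\infty e_n(x)^2e^{-x}dx\le C'\beta^2.$$

The first claim follows from $Q_n(\Omega)\log(1/P_\kappa^n(\Omega))\le\mathrm{KL}(Q_n,P^n_\kappa)+\log2$. The second follows from Pinsker's inequality. ■

**Proof of Theorem 3.** In each part we suppose that the procedure exists and construct functions $\kappa_0,\kappa_1,\dots$ by induction. At step $j$, we choose $n=n_j$ as large as needed and modify $\kappa_{j-1}$ beyond a point $t_j$, which tends to infinity with $n_j$. We require $t_{j+1}\ge\max\{t_j+1,\log(1/\alpha_{n_j}),2\log n_j\}$.

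The limit $\kappa_\infty$ agrees with $\kappa_j$ on $[0,t_{j+1}]$. The two models thus have the same $V$ on that interval, and their samples of size $n_j$ coincide with probability at least $1-1/n_j$. A failure of the procedure under $\kappa_j$ at size $n_j$ is therefore also a failure under $\kappa_\infty$.

In (i) and (ii), the changes in $\lim_s\kappa_j(s)$ are made small enough, by taking $n_j$ large, for all indices to stay in a compact subinterval of $I$. Membership of the classes is checked through (11). We write $V_j$ for the function associated with $\kappa_j$, and $q_j=V_j(T)$.

**(i)** Start from $\kappa_0(s)=\gamma_0+e^{\rho s}$ with $\gamma_0\in I$. Let $s^\circ$ solve $|\rho|e^{\rho s}\sqrt{ne^{-s}}=1$. Set

$$t_j=s^\circ-j,\qquad\epsilon_j=j/\sqrt{k^\circ},\qquad\kappa_j=\kappa_{j-1}+\epsilon_j\mathbf 1_{(t_j,\infty)}.$$

For fixed $j$, we have $\epsilon_j(T-t_j)\to0$ by (9). Hence, for large $n$,

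$$q_j-q_{j-1}=\int_{t_j}^T\big(1-e^{-\epsilon_j(s-t_j)}\big)\,dV_j(s)\ge\frac j2\,r_n(\kappa_j).$$

Also $r_n(\kappa_{j-1})\le r_n(\kappa_j)$.

Under $\kappa_{j-1}$, the estimator is within $r_n(\kappa_{j-1})$ of $q_{j-1}$ with probability tending to one. By Lemma 4 with $\beta=je^{j/2}$, the same is true under $\kappa_j$. For large $n_j$, its error under $\kappa_j$ is thus at least $(j/2-1)r_n(\kappa_j)$ with probability at least $1-1/j$.

Finally, $\epsilon_j=|\rho|je^{\rho j}e^{\rho t_j}$ and $\sum_jje^{\rho j}<\infty$. With $\gamma_\infty=\gamma_0+\sum_j\epsilon_j$, this gives

$$\kappa_\infty(s)-\gamma_\infty=e^{\rho s}-\sum_{j:\,t_j\ge s}\epsilon_j=e^{\rho s}(1+o(1)).$$

So $\kappa_\infty$ defines a member of $\mathcal H_\rho$ with the same $k^\circ$, and the error there is not $O_P(r_n)$.

**(ii)** Start from $\kappa_0(s)=\gamma_0-\int_{\max(s,1)}^\infty B_\rho$. Let $s^\circ$ solve $B_\rho(s)\sqrt{ne^{-s}}=1$. Using this $s^\circ$ for every model changes $r_n$ only by bounded factors. Set

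$$t_j=s^\circ,\qquad\kappa_j(s)=\kappa_{j-1}(s)+\beta_j\int_{t_j}^{\max(s,t_j)}B_\rho.$$

Here $0<\beta_j\le2^{-j}$ is chosen first, small enough that the total variation bound of Lemma 4 is below $1/j$.

For $1\le x\le L_n$, using (10) when $\rho=0$,

$$\log\frac{V_j'}{V_{j-1}'}(s^\circ+x)=\beta_j\int_0^x(x-y)B_\rho(s^\circ+y)\,dy\ge\frac{c'\beta_jx^p}{\sqrt{k^\circ}}$$

with $c'>0$. The part of $r_n$ coming from $x\in[0,1]$ is at most a constant times the part coming from $x\in[1,2]$. Hence $\liminf_n(q_j-q_{j-1})/r_n(\kappa_{j-1})>0$.

Under $\kappa_{j-1}$ the interval has length $o_P(r_n)$ and covers $q_{j-1}$ with asymptotic probability at least $1-\delta$. It therefore contains $q_j$ with probability at most $\delta+o(1)$. For large $n_j$, its coverage under $\kappa_j$ is then at most $\delta+2/j$.

Now $\kappa_\infty'\sim(1+\sum_j\beta_j)B_\rho$, so $\kappa_\infty$ defines a member of $\mathcal H_\rho$. The lower limit of the coverage there is at most $\delta<1-\delta$, a contradiction.

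**(iii)** Let $\kappa_j(s)=\gamma+e^{\rho s}\Lambda_j(s)$, with $\Lambda_0=1$ and $\Lambda_{j-1}(s)=2^{j-1}$ for large $s$. Let $s^\circ$ solve $2^{j-1}|\rho|e^{\rho s}\sqrt{ne^{-s}}=1$. Set

$$t_j=s^\circ-j,\qquad\Lambda_j(s)=\Lambda_{j-1}(s)\,2^{\min\{1,\,(s-t_j)_+/j\}}.$$

Lemma 4 applies with a constant $\beta$ depending on $j$. For large $n_j$, the ratio $\check k/k^\circ(\kappa_{j-1})$ is therefore within $1/j$ of 1, with probability at least $1-1/j$ under $\kappa_j$. However,

$$k^\circ(\kappa_j)=4^{-1/(1-2\rho)}\,k^\circ(\kappa_{j-1}).$$

The logarithmic derivative of $\Lambda_\infty$ tends to zero, so $\Lambda_\infty(\log t)$ is slowly varying. Thus $\kappa_\infty$ satisfies (1) with the given $\gamma$ and $\rho$, and $\check k/k^\circ$ does not converge to 1 there. ■
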